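# How much do additional rows save in row layout problems?

Claude

*Autonomous unpublished manuscript*

**Abstract** The optimal values that Fischer, Fischer and Hungerländer computed for the multi-row facility layout problem are roughly inversely proportional to the number of rows. We determine when this has to happen. Let $v_m$ be the optimal value for $n$ departments in $m$ rows, and let $C$ be the cost that would arise if all pairs of departments were neighbors in one row. For arbitrary lengths and non-negative connectivities we prove

$$v_1-\tfrac{m+1}{2}C\;\le\; m\,v_m\;\le\;\Big(\sqrt{v_1}+4\sqrt{mC(1+\log_2 n)}\Big)^2 .$$

The logarithm is necessary. For fixed $m\ge2$, the condition $C\le\rho v_1$ forces $mv_m/v_1\to1$ if and only if $\rho\log n\to0$. If $\rho\log n\to\infty$, the additional rows may save only a vanishing fraction of the cost. For fixed $m$, dense connectivities and a bounded ratio of lengths, we show that $v_1/m$ equals the multi-row optimum up to a relative error $O(n^{-2})$, with or without spaces. In this case an optimal single-row layout yields a multi-row layout and a lower bound of that accuracy.

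**Keywords** Facility layout · Double-row layout problem · Lower bounds · Probabilistic method

**Mathematics Subject Classification** 90C27 · 90B80

## 1 Introduction

In this paper we study how the optimal value of a row layout problem depends on the number of rows. We first fix the problems and recall the related work.

**The multi-row facility layout problem** We are given departments $i\in[n]$ with lengths $\ell_i>0$ and connectivities $w_{ij}=w_{ji}\ge0$. An $m$-row layout assigns a row and a center $p_i\in\mathbb R$ to each department so that the open intervals $I_i=(p_i-\ell_i/2,\,p_i+\ell_i/2)$ in each row are disjoint. In particular, no point lies in more than $m$ intervals. The cost of the layout is $\sum_{i<j}w_{ij}|p_i-p_j|$.

The *Multi-Row Facility Layout Problem* (MRFLP) asks for the minimum cost $v_m$. The case $m=1$ is the *Single-Row Facility Layout Problem* (SRFLP). In the space-free variant (SF-MRFLP), all rows start at $0$ and contain no spaces, and rows may be empty. For $m=2$ this is the corridor allocation problem [2]. Its optimal value satisfies $v_m\le v_m^{\rm SF}\le v_1$.

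Throughout we assume $m\ge2$ and $W>0$, where

$$W:=\sum_{i<j}w_{ij},\qquad C:=\sum_{i<j}w_{ij}\frac{\ell_i+\ell_j}2,\qquad \Delta:=\frac{\ell_{\max}}{\ell_{\min}},\qquad U:=n\,w_{\max}\ell_{\max}.$$

The number $C\le v_1$ is the constant term in Amaral's betweenness model [1].

**Earlier work** The SRFLP has been solved exactly for instances with 42 departments [11], and good lower bounds exist for much larger ones [3]. The enumeration scheme of [7] reaches 16 departments in two rows and 13 in four or five rows. Lower bounds for several rows come from semidefinite programming [10], or from star inequalities, scheduling and a distance-based model [4]. We know of no asymptotic guarantee for these bounds.

The closest work is by Dahlbeck, Fischer and Hungerländer [5], which we summarize from its abstract. They prove $v_m\le v_1/m$ for departments of equal length. For arbitrary lengths they give a tight worst-case relation between $v_2$ and $v_1$, and they derive double-row heuristics from single-row layouts. To our knowledge, the conditions under which $m$ rows divide the cost by asymptotically exactly $m$ have not been studied.

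**Illustration** The following products are computed from Tables 6–9 of [7].

| Instance | Quantity | $m=2$ | $m=3$ | $m=4$ | $m=5$ |
|---|---|---|---|---|---|
| Am13e | $mv_m$ | 13,005 | 12,937.5 | 12,634 | 11,802.5 |
| Am13e | $mv_m^{\rm SF}$ | 13,023 | 13,021.5 | 12,934 | 12,512.5 |
| Am13f | $mv_m$ | 15,399 | 15,034.5 | 15,190 | 14,852.5 |
| Am13f | $mv_m^{\rm SF}$ | 15,437 | 15,034.5 | 15,390 | 15,477.5 |

The products are nearly constant. This cannot hold in general, since $m$ departments can be stacked at cost zero. In that example, however, $C$ is comparable to $v_1$. So we ask whether $v_m\approx v_1/m$ holds whenever $C$ is negligible, and how small the error is.

**Contributions and outline** In Sect. 2 we prove $mv_m\ge v_1-\Lambda_m$, where $\Lambda_m$ is the value of a small linear program. This turns every lower bound for the SRFLP into one for the MRFLP.

Section 3 contains two converse bounds. The first gives $|mv_m-v_1|=O(U)$ for fixed $m$ and $\Delta$, also in the space-free case. The second holds for arbitrary lengths and has relative error $O(\sqrt{\rho\log n})$ if $m$ is fixed, $C\le\rho v_1$ and $\rho\log n\le1$.

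In Sect. 4 we show that this error has the right order for fixed $m$, large $n$ and $\rho\ge n^{-1/7}$. Hence our question has a negative answer in general, and the threshold is $C\approx v_1/\log n$. For space-free layouts, even $C=O(n^{-1/3})v_1$ does not suffice. Section 5 concludes the paper.

## 2 A lower bound via merging the rows

In this section we merge $m$ rows into one by sorting the departments according to random points of their intervals. This device is borrowed from scheduling with job-dependent random $\alpha$-points [8]. The result is an analogue of the bound of Eastman, Even and Isaacs [6], which compares $m$ parallel machines with one.

For a pair $i,j$ with $a=\max\{\ell_i,\ell_j\}$ and $b=\min\{\ell_i,\ell_j\}$, we set $f_{ij}:=\frac{m+1}{12}(3a+b^2/a)$. With variables $y_{ij}=y_{ji}$, let

$$
\begin{aligned}
\Lambda_m:=\max\ &\sum_{i<j}w_{ij}f_{ij}y_{ij}\\
\text{s.t. }&\sum_{j\ne i}\min\{\ell_i,\ell_j\}\,y_{ij}\le(m-1)\ell_i, && i\in[n],\\
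&0\le y_{ij}\le1, && i,j\in[n],\ i<j.
\end{aligned}\tag{1}
$$

**Theorem 1** *Every instance satisfies $mv_m\ge v_1-\Lambda_m$. Moreover, $\Lambda_m\le\frac{m+1}2C$ and $\Lambda_m\le\frac{m^2-1}3U$.*

*Proof* Take an optimal $m$-row layout and choose keys $q_k\in I_k$ independently and uniformly. Place all departments in one row without spaces, in the order of their keys. Let $d'_{ij}$ be the new distance of $i$ and $j$, and let $d=|p_i-p_j|$ be the old one.

Let $J$ be the segment between $q_i$ and $q_j$. Given these two keys, another department $k$ lies between $i$ and $j$ with probability $|I_k\cap J|/\ell_k$. Therefore

$$\mathbb E[d'_{ij}\mid q_i,q_j]=\tfrac{\ell_i+\ell_j}2+\sum_{k\ne i,j}|I_k\cap J|\le\tfrac{\ell_i+\ell_j}2+m|J|-|I_i\cap J|-|I_j\cap J|.$$

Put $g_i(x)=\ell_i/4-(x-p_i)^2/\ell_i$ on $I_i$ and $g_i=0$ elsewhere. Then $\mathbb E\big[\,|I_i\cap J|\;\big|\;q_j\big]=\ell_i/2-g_i(q_j)$. So $\mathbb E d'_{ij}\le md+\varepsilon_{ij}$ with

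$$\varepsilon_{ij}:=m\big(\mathbb E|q_i-q_j|-d\big)+\mathbb Eg_i(q_j)+\mathbb Eg_j(q_i).$$

Assume $a=\ell_i\ge\ell_j=b$ and let $o=|I_i\cap I_j|$. We claim that $\varepsilon_{ij}\le f_{ij}\,o/b$.

- If $o=0$, then $\varepsilon_{ij}=0$.
- If $I_j\subseteq I_i$, put $h=(d^2+b^2/12)/a$. Then $\mathbb E|q_i-q_j|=a/4+h$, $\mathbb Eg_i(q_j)=a/4-h$ and $\mathbb Eg_j(q_i)=b^2/(6a)$. Since $d\le a/2$,
$$\varepsilon_{ij}=f_{ij}+(m-1)d^2/a-md\le f_{ij}.$$
- Otherwise the intervals overlap at their ends. Then $\mathbb E|q_i-q_j|=d+\frac{o^3}{3ab}$, $\mathbb Eg_i(q_j)=\frac{o^2}{2b}-\frac{o^3}{3ab}$ and $\mathbb Eg_j(q_i)=\frac{o^2}{2a}-\frac{o^3}{3ab}$. Hence
$$\varepsilon_{ij}=\frac{(a+b)o^2}{2ab}+\frac{(m-2)o^3}{3ab}.$$
The quotient $\varepsilon_{ij}/o$ increases with $o$, and the limit $o=b$ belongs to the previous case.

This proves the claim. The values $y_{ij}=o/b$ are feasible for (1), because each point of $I_i$ lies in at most $m-1$ other intervals. So the expected cost of the single-row layout is at most $mv_m+\Lambda_m$.

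The first estimate of $\Lambda_m$ follows from $f_{ij}\le\frac{m+1}4(a+b)$. For the second, charge each pair to a shorter one of its two members. Then (1) gives $\sum_{i<j}y_{ij}\le(m-1)n$, and we have $f_{ij}\le\frac{m+1}3\ell_{\max}$. □

The inequality $mv_m\ge v_1-\Lambda_m$ is tight for every $m$. Indeed, $m$ departments with unit lengths and unit connectivities have $v_m=0$ and $v_1=\binom{m+1}3=\Lambda_m$.

**Remark 2** The bound also applies if spaces are forbidden or the row assignment is fixed, and $v_1$ may be replaced by any lower bound on it. For $m=2$ and unit lengths, $\Lambda_2$ is the maximum weight of a fractional matching. Together with [5], this gives $v_1-\Lambda_2\le2v_2\le v_1$ in that case.

## 3 Upper bounds via splitting a single row

In this section we construct $m$-row layouts from single-row layouts. Both constructions use Graham's *list scheduling* [9], which appends the departments one by one to a currently shortest row. The resulting layout is space-free, the left ends of successive departments do not decrease, and the row lengths always differ by at most $\ell_{\max}$.

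### 3.1 Departments of comparable lengths

Estimating each distance separately would give an error of order $W\ell_{\max}$, which is quadratic in $n$ for dense instances. We show that these errors largely cancel for a locally optimal order.

**Theorem 3** *Consider a space-free single-row layout of cost $v$ that cannot be improved by exchanging two neighbors. List scheduling in this order gives a space-free $m$-row layout whose cost $Z$ satisfies*

$$mZ\le v+m^2(1+\Delta/4)\,U.$$

*Proof* Number the departments from left to right. Let $x_j$ be their centers in the single row, which starts at $0$, and let $p_j$ be their new centers. Put

$$e_j=mp_j-x_j,\qquad F_j=\sum_{i<j}w_{ij}-\sum_{k>j}w_{jk}.$$

From $|t|=t+2(-t)_+$ we obtain

$$mZ-v=\sum_jF_je_j+2m\sum_{i<j}w_{ij}(p_i-p_j)_+.\tag{2}$$

If $i<j$ and $p_i>p_j$, then $p_j\in I_i$, since $i$ does not start to the right of $j$. So $p_i-p_j\le\ell_{\max}/2$, and for each $j$ there are at most $m-1$ such $i$. Thus the last term of (2) is at most $m(m-1)U$.

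Exchanging $j$ and $j+1$ changes the single-row cost by $\ell_{j+1}(F_j+w_{j,j+1})-\ell_j(F_{j+1}-w_{j,j+1})$, which is non-negative. With $\beta_j=F_j/\ell_j$ this gives

$$\beta_{j+1}-\beta_j\le2w_{\max}/\ell_{\min}.$$

Set $\beta_{n+1}=0$. As $\beta_1\le0\le\beta_n$, it follows that

$$\sum_{j=1}^n(\beta_j-\beta_{j+1})_+=\beta_1+\sum_{j=1}^n(\beta_{j+1}-\beta_j)_+\le\frac{2nw_{\max}}{\ell_{\min}}.$$

Let $L_1,\dots,L_m$ be the row lengths after $j$ steps. Since both layouts are space-free,

$$\Phi_j:=\sum_{i\le j}\ell_ie_i=\frac m2\sum_rL_r^2-\frac12\Big(\sum_rL_r\Big)^2.$$

This is $m^2/2$ times the variance of the row lengths, so $0\le\Phi_j\le m^2\ell_{\max}^2/8$. Summation by parts yields

$$\sum_jF_je_j=\sum_{j=1}^n\Phi_j(\beta_j-\beta_{j+1})\le m^2\Delta U/4,$$

and the statement follows from (2). □

**Corollary 4** *Every instance satisfies*

$$-\tfrac{m^2-1}3\,U\;\le\; mv_m-v_1\;\le\; mv_m^{\rm SF}-v_1\;\le\; m^2(1+\Delta/4)\,U$$

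*and $U/v_1\le2\Delta(nw_{\max}/W)^2$. In particular, if $m$ and $\Delta$ are bounded and $W=\Omega(n^2w_{\max})$, then both $v_m$ and $v_m^{\rm SF}$ equal $(1+O(n^{-2}))\,v_1/m$.*

*Proof* The first part combines Theorems 1 and 3. In any order, the pairs whose ranks differ by at most $r$ have total connectivity at most $rnw_{\max}$. Hence

$$v_1\ge\ell_{\min}\sum_{r\ge0}(W-rnw_{\max})_+\ge\frac{\ell_{\min}W^2}{2nw_{\max}}.\qquad\square$$

Linear growth in $n$ occurs on both sides. Optimal values add up over unconnected copies of an instance. The example after Theorem 1 has $mv_m<v_1$, and Theorem 7 below provides an instance with $mv_m>v_1$.

### 3.2 Departments of arbitrary lengths

If the lengths vary widely, we pack nearby departments of similar length into blocks. We then arrange the blocks randomly so that their unused space is spread thinly. The halving step below is the counting argument of heavy path decompositions [12].

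**Theorem 5** *With $N:=\min\{1+\log_2n,\ 2+\log_2\Delta\}$, every instance satisfies*

$$mv_m\le\big(\sqrt{v_1}+4\sqrt{mNC}\big)^2.$$

*Proof* Take an optimal single-row layout with centers $x_i$ and intervals $I_i$. Put $K=\frac12\sqrt{mNv_1/C}$. Since $m,N\ge2$ and $C\le v_1$, we have $K\ge1$.

Department $i$ has *class* $s\in\mathbb Z$ if $2^{s-1}<\ell_i\le2^s$. The *windows* of class $s$ are the intervals $[tK2^s,(t+1)K2^s)$, $t\in\mathbb Z$. A *group* $G$ is a non-empty set consisting of all departments of class $s$ with center in one window $\Omega_G$ of class $s$. Its total length $\ell(G)$ is at most $(K+1)2^s$. List scheduling packs $G$ into an $m$-row block of width $t_G:=\ell(G)/m+2^s$.

The window $\Omega_G$ splits into two windows of class $s-1$. Let $H_G$ be one of them that contains at most half of the centers in $\Omega_G$, where departments of all classes are counted.

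Each point lies in at most $N$ of the sets $H_G$. To see this, order the corresponding groups by decreasing class. Their classes are distinct, so there are at most $2+\log_2\Delta$ of them. Furthermore, each window is contained in the chosen half of the preceding one. So the number of centers at least halves in each step. Since the last window contains a center, there are at most $1+\log_2n$ groups.

Now define

$$\phi_G:=\frac1m\sum_{i\in G}\mathbf 1_{I_i}+\frac2K\mathbf 1_{H_G}.$$

Then $\int\phi_G=t_G$ and $\sum_G\phi_G\le\gamma:=1/m+2N/K$. Choose independent keys $q_G$ with densities $\phi_G/t_G$, and concatenate the blocks in the order of the keys.

Given $q_G$ and $q_{G'}$, the blocks between $G$ and $G'$ have expected total width at most $\gamma|q_G-q_{G'}|$. For $i\in G$ we have

$$|q_G-x_i|\le(2K+1)\ell_i,\qquad t_G\le\tfrac2m(K+1+m)\ell_i.$$

So any two departments $i,j$, in the same group or not, have expected distance at most

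$$\gamma|x_i-x_j|+\big(\gamma(2K+1)+\tfrac2m(K+1+m)\big)(\ell_i+\ell_j).$$

Summing with weights $mw_{ij}$ gives

$$mv_m\le v_1+\frac{2mN}Kv_1+8KC+\Big(6+4m+8mN+\frac{4mN}K\Big)C.$$

The second and third terms both equal $4\sqrt{mNCv_1}$, and the last one is at most $16mNC$. □

## 4 Instances on which additional rows do not pay off

In this section we show that the logarithm in Theorem 5 is necessary. Afterwards we turn to space-free layouts.

### 4.1 A Cantor-type instance

We place long departments along a path of very short ones, like the removed intervals of a Cantor set. A long department either lengthens the path or lies opposite a part of it. Each part of the path has only $m-1$ rows opposite it, and these must be shared by all scales.

Let $S\ge1$ and $B\ge2m$ be integers, and let $b\ge4$ be even. Put $\kappa=B^{-2}$, $R=\kappa^{-4}$, $M=Bb^S$, and

$$u_0=1,\qquad u_s=\frac{B}{2m(B+ms)}\quad(s\in[S]),\qquad\alpha=\frac1B\sum_{s=1}^Su_s.$$

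The instance has three kinds of departments.

- There is a sequence of $RM$ *markers* of length $\kappa^5$. It is divided into $M$ *cells* of level $0$, each with $R$ consecutive markers. For $s\in[S]$, it is also divided into cells of level $s$, each consisting of $Bb^s$ consecutive cells of level $0$. Two consecutive markers have connectivity $u_s$, where $s$ is the lowest level of a cell containing both.
- Each marker has its own *filler* of length $1/R$, joined to it with connectivity $\kappa$.
- Each cell $T$ of level $s\ge1$ has a *machine* of length $\ell_T=b^s$. We write $u_T=u_s$. The machine is joined with connectivity $4mu_T/B$ to the first marker $z_T$ of the second half of $T$.

All other connectivities are zero. There are at most $3B^9b^S$ departments, and $\sum_Tu_T\ell_T=\alpha M$. Below, $Q$ always denotes a cell of level $0$, and $T$ a cell of positive level.

**Lemma 6** *If $4m\alpha\le B-1$, this instance satisfies*

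$$\frac CM\le\frac{10m\alpha}B,\qquad\frac{v_1}M\le1+\alpha+\frac{10m\alpha}B,\qquad\frac{v_m}M\ge\frac1m+\Big(1-\frac2{b-1}-\frac{5m}B\Big)\alpha-\frac6B.$$

*Proof* The three kinds of connections contribute at most $\kappa M$, $\kappa M$ and $4m\alpha M/B$ to $C$. Since $\alpha\ge u_1/B\ge1/(3mB)$, we have $\kappa\le3m\alpha/B$. This gives the first bound.

For the second bound, arrange the markers in order. Put each filler directly after its marker and each machine directly before $z_T$. The connection from the preceding marker to $z_T$ has connectivity $u_T$. So the cost is at most $C+M+\alpha M$.

Now consider any $m$-row layout, with cost $Z$. Let $Z_0$ be the cost of the connections between markers. Let $\delta_T$ be the distance of the machine of $T$ from $z_T$, and let $\delta_Q$ be the sum of the distances between the markers of $Q$ and their fillers. Then

$$Z=Z_0+\frac{4m}B\sum_Tu_T\delta_T+\kappa\sum_Q\delta_Q.\tag{3}$$

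Follow the centers of the markers in their given order, and parametrize this curve by arc length. A run $A$ of consecutive markers corresponds to a closed parameter interval $\Pi_A$ of length $V_A$. Its image is an interval $H_A$ of length $D_A\le V_A$. The parameter intervals of distinct cells of one level have disjoint interiors.

*Step 1: a volume bound.* Put

$$\sigma_Q=\kappa^2(4m+\delta_Q),\qquad\sigma_A=\sum_{Q\subseteq A}\sigma_Q,\qquad\sigma=\sum_Q\sigma_Q.$$

Suppose that $A$ contains $k\ge1$ cells of level $0$, and that the intervals of $j$ machines contain $H_A$. Then

$$k\le(m-j)D_A+\sigma_A.\tag{4}$$

Indeed, the fillers of these cells have total length $k$. Those at distance more than $\kappa^2$ from their markers have total length at most $\kappa^2\sum_{Q\subseteq A}\delta_Q$. The others lie within $2\kappa^2$ of $H_A$, so their total length is at most $(m-j)D_A+4m\kappa^2$.

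Let $j_Q$ be the number of machines whose intervals contain $H_Q$. As a marker occupies a row itself, $j_Q\le m-1$. So (4) implies

$$V_Q\ge\frac1m+\frac{j_Q}{m^2}-\sigma_Q.\tag{5}$$

*Step 2: machines crossed by the curve.* Call $T$ *good* if the interval of its machine is contained in $H_T$, and *bad* otherwise. If $T$ is good, the curve crosses this interval during $\Pi_T$. So there is an open interval $X_T\subseteq\Pi_T$ of length $\ell_T$ on which the curve stays inside the machine's interval. Put $X_T=\emptyset$ for bad $T$. For each $Q$, choose an open interval $X_Q\subseteq\Pi_Q$ of length $\min\{V_Q,1/m\}$.

Let $Y_T$ be the part of $X_T$ not covered by the sets $X$ of cells of lower level. The sets $X_Q$ and $Y_T$ are pairwise disjoint. The curve costs $1$ per unit length on $\Pi_Q$, and at least $u_T$ per unit length on $\Pi_T$. Since $u_T\le1/2$, we get

$$Z_0\ge\sum_Q\Big(|X_Q|+\frac{V_Q-|X_Q|}2\Big)+\sum_Tu_T|Y_T|\ge\frac Mm-\sigma+\sum_Q\frac{j_Q}{2m^2}+\sum_Tu_T|Y_T|,\tag{6}$$

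where the second inequality uses (5).

Let $c_T$ be the number of cells $Q$ with $\Pi_Q\subseteq X_T$. The machine of $T$ covers $H_Q$ for each of them, so $\sum_Tc_T\le\sum_Qj_Q$.

Let $T$ be good and of level $s$. On each level $1\le r<s$, at most $c_T/(Bb^r)$ parameter intervals are contained in $X_T$. On each level $0\le r<s$, at most two parameter intervals meet $X_T$ in positive length without being contained in it. Therefore

$$|Y_T|\ge b^s-c_T\Big(\frac1m+\frac sB\Big)-2\sum_{r=0}^{s-1}b^r.$$

By definition, $u_s(1/m+s/B)=1/(2m^2)$. So the terms with $c_T$ are paid for by the terms with $j_Q$ in (6), and

$$Z_0\ge\frac Mm-\sigma+\Big(1-\frac2{b-1}\Big)\sum_{T\text{ good}}u_T\ell_T.\tag{7}$$

*Step 3: the remaining machines.* Split $T$ into two runs $T^-$ and $T^+$ that share only the marker $z_T$, and put $\omega_T=|H_{T^-}\cap H_{T^+}|$. By (4), both images have length at least

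$$D:=\frac{B\ell_T}{2m}-\sigma_T.$$

Both contain the center of $z_T$. If this center has distance $h$ from an end of $H_T$, then both images extend at least $D-h$ in the opposite direction. Hence $h\ge D-\omega_T$. For bad $T$, one of the two ends has $h\le\delta_T+\ell_T/2$. With $B\ge2m$ this gives

$$\ell_T\le\frac{4m}B(\delta_T+\omega_T+\sigma_T)\qquad\text{for bad }T.\tag{8}$$

Next we bound the overlaps $\omega_T$. If a run is split at a shared marker, then $V-D$ for the whole run equals the sum of $V-D$ for the two parts plus the length of the overlap of their images. Here $V$ and $D$ denote arc length and image length, and all these terms are non-negative. Repeated splitting shows $\sum_{T'\subseteq T}\omega_{T'}\le V_T$. With $u_{S+1}=0$ we obtain

$$\sum_Tu_T\omega_T=\sum_{s=1}^S(u_s-u_{s+1})\sum_{T\text{ of level}\le s}\omega_T\le\sum_{s=1}^S(u_s-u_{s+1})\sum_{T\text{ of level }s}V_T\le Z_0.$$

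Moreover, $\sum_Tu_T\sigma_T=\alpha B\sigma$. So (8) yields

$$\sum_{T\text{ bad}}u_T\ell_T\le\frac{4m}B\sum_Tu_T\delta_T+\frac{4m}BZ+4m\alpha\sigma.\tag{9}$$

*Step 4: summing up.* From (3), (7) and (9) we get

$$Z\ge\frac Mm+\Big(1-\frac2{b-1}\Big)\alpha M-\frac{4m}BZ-(1+4m\alpha)\sigma.$$

By (3), $\sigma\le4m\kappa^2M+\kappa Z$. Thus $(1+4m\alpha)\sigma\le B\sigma\le(M+Z)/B$, and

$$\Big(1+\frac{5m}B\Big)\frac ZM\ge P:=\frac1m+\Big(1-\frac2{b-1}\Big)\alpha-\frac1B.$$

Since $0\le P\le1/m+\alpha$, we conclude that $Z/M\ge P-\frac{5m}B(\frac1m+\alpha)$. This is the third bound. □

### 4.2 The threshold

Let $\Gamma_m(n,\rho)$ be the supremum of $mv_m/v_1$ over all instances with at most $n$ departments and $C\le\rho v_1$. Clearly $\Gamma_m\le m$.

**Theorem 7** *Fix $m\ge2$.*

*(a) For all sufficiently large $n$ and $n^{-1/7}\le\rho\le1$,*
$$\Gamma_m(n,\rho)-1=\Theta\big(\min\{1,\sqrt{\rho\log n}\}\big),$$
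*with constants depending only on $m$.*

*(b) For every $\varepsilon\in(0,1)$ there is a constant $K=K(m,\varepsilon)$ such that $\Gamma_m(n,\rho)\ge(1-\varepsilon)m$ whenever $0<\rho\le1$ and $\rho\log n\ge K$.*

*Proof* (a) The upper bound follows from Theorem 5 and $\Gamma_m\le m$. For the lower bound, take $b=18$, let $S$ be maximal with $b^S\le n^{1/4}$, and put

$$B=\big\lceil\max\{mS,\sqrt{5mS/\rho}\}\big\rceil.$$

For large $n$ we have $S\ge400m$ and $3B^9b^S\le n$. From $B\ge mS$ we obtain

$$\frac S{4mB}\le\alpha\le\frac S{2mB}\le\frac1{2m^2},$$

so Lemma 6 applies. Each of $5m/B$ and $6/(\alpha B)$ is at most $1/16$. Hence

$$v_m\ge\big(\tfrac1m+\tfrac34\alpha\big)M,\qquad v_1\le\big(1+\tfrac98\alpha\big)M\le\tfrac32M.$$

Using $v_1\ge v_m\ge M/m$, we get $C/v_1\le5mS/B^2\le\rho$. Finally,

$$\frac{mv_m}{v_1}-1\ge\frac\alpha4\ge\frac S{16mB}=\Omega\big(\min\{1,\sqrt{\rho\log n}\}\big).$$

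(b) Choose an even $b\ge4$ with $2/(b-1)\le\varepsilon/4$ and an integer $k$ with $\ln k\ge8m^2/\varepsilon$. Put $S=kB$. Comparison with an integral gives

$$k\ge\alpha\ge\frac1{2m^2}\ln\frac{B+m(S+1)}{B+m}\ge\frac{\ln k}{2m^2}\ge\frac4\varepsilon.$$

So there is a $B_0=B_0(m,\varepsilon)$ such that, for $B\ge B_0$, Lemma 6 applies and yields

$$v_m\ge(1-\varepsilon/2)\alpha M,\qquad v_1\le(1+\varepsilon/2)\alpha M,\qquad C\le20mv_1/B.$$

Take $B=\max\{B_0,\lceil20m/\rho\rceil\}$. Then $v_m\ge(1-\varepsilon)v_1$ and $C\le\rho v_1$. The logarithm of the number of departments is $O(B)=O(1/\rho)$, with constants depending on $m$ and $\varepsilon$. □

Now fix $m$ and let $\rho=\rho(n)\in(0,1]$. If $\rho\log n\to0$, then Theorems 1 and 5 give $mv_m/v_1\to1$ uniformly over the instances with $C\le\rho v_1$. Otherwise $\rho\log n$ is bounded away from zero along a subsequence, and Theorem 7(a) shows that this convergence fails.

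### 4.3 The space-free case

Theorem 5 uses spaces between the blocks. The following instances show that these spaces are essential.

**Proposition 8** *For fixed $m\ge2$ there are instances with $n\to\infty$ and $C=O(n^{-1/3})v_1$ such that $v_m^{\rm SF}/v_1\to1$ and $v_m^{\rm SF}/v_m\to m$.*

*Proof* Let $k\ge2$. For each $i\in[k^2]$, take a machine of length $1+2^{-i}$ and a cluster of $k$ departments of length $\mu$. All pairs within a cluster have connectivity $\theta=1/\big(\mu\binom{k+1}3\big)$. One member of each cluster is joined to its machine with connectivity $1/k$. We choose $\mu$ so small that $k^3\mu\le2^{-k^2-1}$ and $\theta\ge2^{k^2+1}$.

A cluster placed in one row has internal cost at least $1$, with equality if it is contiguous. Thus $k^2\le v_1\le k^2+k$. Also $C\le4k$ and $n=k^2(k+1)$.

Consider a space-free layout and a cluster whose cost, including the connection to its machine, is less than $1$. This cluster uses at least two rows. The center of each member exceeds the total length of the machines preceding it in its row by at most $k^3\mu$.

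Suppose that some member is preceded by a machine, and compare it with a member in another row. Their sets of preceding machines differ, so the total lengths of these sets differ by at least $2^{-k^2}$. The two members then have distance at least $2^{-k^2-1}$ and cost at least $1$, a contradiction.

Hence the cluster lies in $[0,1]$, and the center of its machine lies in $[0,k+1]$. Each row contains at most $k+1$ such machines. It follows that $v_m^{\rm SF}\ge k^2-m(k+1)$, so $v_m^{\rm SF}/v_1\to1$. Theorems 1 and 5 give $v_1/v_m\to m$. □

The limit $m$ is the largest possible whenever $C=o(v_1)$, because then $v_m^{\rm SF}\le v_1\le(m+o(1))v_m$ by Theorem 1.

## 5 Conclusion and future work

For a fixed number $m$ of rows, the cost is divided by asymptotically exactly $m$ whenever $C\log n=o(v_1)$, and the factor $\log n$ cannot be replaced by one of smaller order. For dense instances with lengths of bounded ratio, one SRFLP optimum determines both the MRFLP and the SF-MRFLP optimum up to a relative error $O(n^{-2})$.

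We have not tested the bounds computationally. It would be worthwhile to evaluate Theorem 1 on the benchmarks of [4] and to compare the layouts of Theorem 3 with the heuristics of [5]. Two theoretical questions also remain. One is the exact dependence on $m$ in Theorem 7. The other is the threshold for space-free layouts in terms of $\Delta$, which is exponentially large in Proposition 8.

## References

1. Amaral, A.R.S.: A new lower bound for the single row facility layout problem. Discrete Appl. Math. **157**(1), 183–190 (2009)
2. Amaral, A.R.S.: The corridor allocation problem. Comput. Oper. Res. **39**(12), 3325–3330 (2012)
3. Anjos, M.F., Yen, G.: Provably near-optimal solutions for very large single-row facility layout problems. Optim. Methods Softw. **24**(4), 805–817 (2009)
4. Dahlbeck, M., Fischer, A., Fischer, F.: Decorous combinatorial lower bounds for row layout problems. Eur. J. Oper. Res. **286**(3), 929–944 (2020)
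5. Dahlbeck, M., Fischer, A., Hungerländer, P.: A study of the relation between the single-row and the double-row facility layout problem. Optimization Online (2020). https://optimization-online.org/2020/11/8110/
6. Eastman, W.L., Even, S., Isaacs, I.M.: Bounds for the optimal scheduling of $n$ jobs on $m$ processors. Manag. Sci. **11**(2), 268–279 (1964)
7. Fischer, A., Fischer, F., Hungerländer, P.: New exact approaches to row layout problems. Math. Program. Comput. **11**, 703–754 (2019)
8. Goemans, M.X., Queyranne, M., Schulz, A.S., Skutella, M., Wang, Y.: Single machine scheduling with release dates. SIAM J. Discrete Math. **15**(2), 165–192 (2002)
9. Graham, R.L.: Bounds for certain multiprocessing anomalies. Bell Syst. Tech. J. **45**(9), 1563–1581 (1966)
10. Hungerländer, P., Anjos, M.F.: A semidefinite optimization-based approach for global optimization of multi-row facility layout. Eur. J. Oper. Res. **245**(1), 46–61 (2015)
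11. Hungerländer, P., Rendl, F.: A computational study and survey of methods for the single-row facility layout problem. Comput. Optim. Appl. **55**(1), 1–20 (2013)
12. Sleator, D.D., Tarjan, R.E.: A data structure for dynamic trees. J. Comput. Syst. Sci. **26**(3), 362–391 (1983)
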